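# Unattainability Conditions for Smooth Stochastic Approximation With Stationary Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Summary

We study Robbins–Monro procedures whose observations are generated by a stationary ergodic sequence and are continuously differentiable in the parameter, with integrable local $C^1$ norms. The step-sizes are regular and either of order $1/n$ or subject to the usual averaging condition. We prove that, from every initial point, a linearly unstable root is attained with probability zero, provided that some summable change of the data, preserving their law and their past, moves the accumulated noise in an unstable direction. No martingale structure or central limit theorem is used, and for steps of order $1/n$ no mixing rate or second moment is needed. The theorem also covers unstable cycles and, for $C^2$ observations, hyperbolic chaotic saddles with one unstable direction.

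For absolutely regular data the condition holds unless the unstable component of the noise is a coboundary. For hyperbolic roots this exception is exact, if a second-order remainder is allowed in the recursion. Fractional Gaussian data are covered as well, while for general stationary noise a nondegenerate central limit theorem is shown to be insufficient. As a consequence we obtain strong convergence of such non-Markov procedures to stable roots, without Lyapunov functions, when the mean system has convergent trajectories and no phase polygons.

**Key words:** non-Markov stochastic approximation, unstable root, avoidance of traps, absolute regularity, coboundary, rigidity, long-range dependence.

## 1 Motivation and formulation of the problem

Let $g$ be a vector field on $\mathbf R^m$ with several roots, known only through observations $H(x,\xi_n)$ with $\mathbf EH(x,\xi_n)=g(x)$. We consider the procedure

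$$X_{n+1}=X_n+\gamma_n\,[\,H(X_n,\xi_n)+W_n(X_n)+R_n\,],\qquad n\ge1, \tag{1}$$

where $W_n$ is a deterministic bias and $R_n$ is a small random remainder. On the time scale $\tau_n=\gamma_1+\dots+\gamma_{n-1}$ it follows the flow $\varphi^t$ of

$$\dot x=g(x). \tag{2}$$

Averaging alone does not distinguish stable roots from unstable ones. To conclude that (1) finds a stable root, one needs an *unattainability* theorem. Kaniovski [11] pointed out that this is the one step at which his argument needs independent observations, and he left open the problem of unattainability conditions for non-Markov procedures.

The established theorems concern martingale-difference noise. They are due to Pemantle [14], Brandière and Duflo [7], and Raimond and Tarrès [16] for roots, to Benaïm and Hirsch [3] for cycles, and to Benaïm [1] and Benaïm and Faure [2] for normally hyperbolic sets. Dependent observations fall under these theorems when they can be split into a martingale difference and a sufficiently small remainder, as is done for Markov data with the Poisson equation [4]. Such a splitting requires moments and fast decay of dependence. Qiu, Ma, Milzarek and Zhang [15] recently gave a pathwise theory in which the trapped initial points form a Lebesgue null set. It needs no excitation, but it does not decide what happens from a prescribed initial point.

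Here we *give an unattainability condition that applies to arbitrary stationary ergodic data and to every initial point*, and we *show that it is exact for absolutely regular data*. We assume that:

**B1.** The sequence $\xi=(\xi_n)_{n\in\mathbf Z}$ is stationary and ergodic, with values in a standard Borel space and with law $\mu$. The map $H$ is measurable, $H(\cdot,s)\in C^1$, and for every closed ball $B$ the function $M_B(s)=\|H(\cdot,s)\|_{C^1(B)}$ satisfies $\mathbf EM_B(\xi_0)<\infty$.

**B2.** The steps are positive and nonincreasing, $\gamma_n\to0$, $\gamma_{n+1}/\gamma_n\to1$ and $\sum\gamma_n=\infty$. Also $\|W_n\|_{C^1(B)}\to0$ for every $B$, and $|R_n|\le c\gamma_n$. The point $X_1$ is a measurable function of $(\xi_k)_{k\le0}$, for instance a constant, and $R_n$ is a measurable function of $(\xi_k)_{k\le n}$.

**B3.** Let $\omega_{B,\delta}(s)$ be the modulus of continuity of $DH(\cdot,s)$ on $B$ at distance $\delta$. If $\psi$ is any of the functions $H(x,\cdot)$, $DH(x,\cdot)$, $M_B$, $\omega_{B,\delta}$, then for every $T$, with probability 1,

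$$\max_{l:\ 0\le\tau_l-\tau_n\le T}\Big|\sum_{k=n}^{l-1}\gamma_k[\psi(\xi_k)-\mathbf E\psi(\xi_0)]\Big|\to0 .$$

For chaotic sets, and only for them, we also need:

**B4.** $H(\cdot,s)\in C^2$, conditions B1 and B3 hold with $M_B$ equal to the $C^2(B)$ norm, and the $W_n$ are bounded in $C^2(B)$ for every $B$.

The usual excitation hypothesis is replaced by the following notion. A *local change* of the data is a pair $(\xi,\xi')$ of random sequences, each with law $\mu$, such that with probability 1

$$\xi'_k=\xi_k\ \ (k<0),\qquad \sum_{k\ge0}\sup_{x\in B}|H(x,\xi_k')-H(x,\xi_k)|<\infty\ \text{ for every }B .$$

The basic example is to redraw a finite block $\xi_0,\dots,\xi_{b-1}$ from its conditional law given all the other terms. The *effect* of a local change is the continuous random field

$$\Delta(x)=\sum_{k\ge0}[H(x,\xi'_k)-H(x,\xi_k)].$$

Let $V(x)$ be the smallest linear subspace that contains $\Delta(x)$ almost surely for every local change. We call it the space of *free directions* at $x$.

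Next we describe the sets to be avoided. Let $\Lambda$ be a compact invariant set of (2) with a continuous $D\varphi^t$-invariant splitting $\mathbf R^m=E(x)\oplus F(x)$, where $F\neq\{0\}$. Suppose that $F$ is expanded and dominates $E$: for some $c_0,\lambda>0$,

$$|D\varphi^t(x)f|\ge c_0e^{\lambda t}\max\{1,\|D\varphi^t(x)|_{E(x)}\|\}\,|f|,\qquad x\in\Lambda,\ f\in F(x),\ t\ge0. \tag{3}$$

We say that $\Lambda$ is

- of *type (a)* if no limit of unit vectors $(y_i-z_i)/|y_i-z_i|$, with $y_i\ne z_i$ in $\Lambda$ both tending to $x$, belongs to $F(x)$;
- of *type (b)* if $\dim F=1$ and $\Lambda$ contains no $C^1$ arc tangent to $F$.

Type (a) includes every linearly unstable root, hyperbolic or not, and every cycle with a multiplier outside the unit circle. It also includes every such $\Lambda$ lying in a $C^1$ submanifold tangent to $E$. Type (b) includes hyperbolic chaotic saddles with one unstable direction.

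Some comments on the hypotheses are in order.

*Condition B3 follows from B1 and B2 when $n\gamma_n$ is bounded.* Indeed, the centered partial sums of $\psi(\xi_k)$ are $o(k)$ by the ergodic theorem. Summation by parts then gives B3, because $\sum_{n<k<l}k(\gamma_{k-1}-\gamma_k)\le(n+1)\gamma_n+T$. For $\gamma_n=n^{-\alpha}$ with $1/2<\alpha<1$, the Rademacher–Menshov theorem gives B3 if the variables $\psi(\xi_k)$ have absolutely summable covariances.

The bias may tend to zero arbitrarily slowly. The remainder lets us include procedures with an internal state, of the kind used in momentum methods and recursive identification [12]. Suppose that

$$Y_{n+1}=G(X_n,Y_n,e_n),\qquad X_{n+1}=X_n+\gamma_nH_0(X_n,Y_{n+1}), \tag{4}$$

with a deterministic start and stationary ergodic $e_n$. Let $G$ and $H_0$ be bounded together with their first two derivatives in $(x,y)$, and let $\|\partial_yG\|\le\kappa<1$. For frozen $x$ the first recursion has a stationary solution $Y_{n+1}(x)$. It is a function of $\xi_n=(e_n,e_{n-1},\dots)$ and has a bounded continuous derivative in $x$. The error $d_n=|Y_{n+1}-Y_{n+1}(X_n)|$ obeys $d_n\le\kappa d_{n-1}+O(\gamma_{n-1})$, so $d_n=O(\gamma_n)$. Thus (4) has the form (1) with $H(x,\xi_n)=H_0(x,Y_{n+1}(x))$.

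Smoothness in $x$ is a real restriction. It excludes urn schemes, so our results do not contain the martingale theorems quoted above.

The proof draws on three ideas from elsewhere. Local modification of a configuration is the finite energy argument of percolation theory [13]. The absence of free directions is an analogue of the number rigidity of Ghosh and Peres [8]. The observation that two runs with common noise, separated in an unstable direction, cannot both stay near a saddle is familiar from stable manifold theory and from optimization [10].

## 2 Unattainability of unstable sets

**Theorem 1.** *Assume B1–B3. Let $\Lambda$ be of type (a), or let it be of type (b) and assume B4. Suppose that every forward trajectory in $\Lambda$ passes through a point $x$ with $V(x)\not\subset E(x)$. Then*
$$P\{\operatorname{dist}(X_n,\Lambda)\to0\}=0 .$$

The idea is that a late local change is unlikely to alter any fixed event, including convergence to $\Lambda$. Yet it displaces the process in an unstable direction, and the original and displaced runs cannot all remain near $\Lambda$. We prepare the proof with three lemmas.

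Multiply $H$, $W_n$ and $g$ by a smooth function that equals 1 near $\Lambda$ and vanishes outside a ball $B$. In this section $H,W_n,g,\varphi^t$ denote the truncated objects. The process $X_n$ is the original one, and it obeys the truncated recursion while it is near $\Lambda$. Let $\Psi_{n,l}$ be the composition of the maps $x\mapsto x+\gamma_k[H(x,\xi_k)+W_k(x)]$ for $k=n,\dots,l-1$.

**Lemma 1.** *For every $T$ there is a non-random $L_0$ such that, with probability 1 and uniformly over $0\le\tau_l-\tau_n\le T$,*
$$\|\Psi_{n,l}-\varphi^{\tau_l-\tau_n}\|_{C^1}\to0\qquad(n\to\infty),$$
*and $\Psi_{n,l}$ is $L_0$-Lipschitz for all large $n$. Under B4, $D\Psi_{n,l}$ is also $L_0$-Lipschitz for all large $n$.*

**Proof.** This is the usual averaging argument. By B3, the sum of $\gamma_kM_B(\xi_k)$ over a stretch of $\tau$-length $s\le T$ is at most $s\,\mathbf EM_B+o(1)$. The chain rule gives the Lipschitz bounds. It also shows that $x_k=\Psi_{n,k}(x)$ and $A_k=D\Psi_{n,k}(x)$ vary by $O(s)+o(1)$ over such a stretch.

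Points outside $B$ do not move. For the others, cut the time interval into stretches of length about $s$. On each stretch replace $A_k$ by its initial value, and $x_k$ by one nearby point of a fixed finite $s$-net of $B$. By B3 this changes the sums $\sum\gamma_kH(x_k,\xi_k)$ and $\sum\gamma_kDH(x_k,\xi_k)A_k$ by at most $C(s+\mathbf E\omega_{B,Cs})+o(1)$ in total. After the replacement, B3 allows us to substitute $g$ for $H$ with error $o(1)$.

Hence $(x_k,A_k)$ satisfies the integral form of (2) and of its variational equation up to an error $C(s+\mathbf E\omega_{B,Cs})+o(1)$, uniformly in $x$. By dominated convergence $\mathbf E\omega_{B,Cs}\to0$ as $s\to0$. Gronwall's inequality finishes the proof. ∎

By telescoping, any sequence with $x_{k+1}=\Psi_{k,k+1}(x_k)+r_k$ then satisfies, for large $n$ and $\tau_l-\tau_n\le T$,

$$|x_l-\Psi_{n,l}(x_n)|\le L_0\sum_{k=n}^{l-1}|r_k|. \tag{5}$$

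**Lemma 2.** *Let $O$ be an open ball and $Q$ a closed ball. Suppose that for some local change $P\{\Delta(y)\in Q\text{ for all }y\in O\}>0$. Then for each $n$ there are random sequences $\xi^{n,0}=\xi,\ \xi^{n,1},\xi^{n,2},\dots$, with laws absolutely continuous with respect to $\mu$, such that:*

*(i) they coincide at all times $k<n$;*

*(ii) the law of the array $(\xi^{n,j}_{n+k})_{j,k}$ does not depend on $n$;*

*(iii) almost surely the series $\sum_k[H(\cdot,\xi_k^{n,j})-H(\cdot,\xi_k^{n,j-1})]$ converges absolutely in the supremum norm, and its sum maps $O$ into $Q$;*

*(iv) for every measurable set $\mathcal S$ of sequences and every $j$, $\ P\{\xi\in\mathcal S,\ \xi^{n,j}\notin\mathcal S\}\to0$ as $n\to\infty$.*

**Proof.** Regard the local change as a transition kernel from $\xi$ to $\xi'$. Call it successful if $\Delta(O)\subset Q$, and let $\pi(\xi)$ be the conditional probability of success.

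Given $\xi$, apply to it the translates of this kernel to the times $l=0,1,2,\dots$, independently of each other. This gives sequences $\xi^{[l]}$, each with law $\mu$ and each equal to $\xi$ at negative times. The success probabilities are the values of $\pi$ at the shifts of $\xi$. Their sum diverges by the ergodic theorem, so almost surely some trial succeeds. Let $\xi^{0,1}$ be the result of the first successful trial.

We have defined a kernel $\Gamma$ for $\mu$-almost every $\xi$. Since $\xi^{0,1}$ is one of countably many sequences with law $\mu$, we have $\mu\Gamma\ll\mu$. Consequently $\nu\ll\mu$ implies $\nu\Gamma\ll\mu$, and $\Gamma$ can be iterated to give $\xi^{0,j}$ for all $j$. Translating the construction to time $n$ gives (i)–(iii).

For (iv), choose a set $\mathcal S'$ depending on finitely many coordinates, with $\mu(\mathcal S\triangle\mathcal S')$ small. For large $n$, property (i) bounds the probability in (iv) by
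$$\mu(\mathcal S\setminus\mathcal S')+P\{\xi^{n,j}\in\mathcal S'\setminus\mathcal S\}.$$
The last term is the integral of the fixed density $d(\mu\Gamma^j)/d\mu$ over a translate of $\mathcal S'\setminus\mathcal S$. By stationarity it is small uniformly in $n$. ∎

The third lemma is deterministic. For $z\in\Lambda$ define the cone
$$C_a(z)=\{e+f:\ e\in E(z),\ f\in F(z),\ |e|\le a|f|\}.$$
When $\dim F=1$ it consists of two opposite convex halves.

**Lemma 3.** *Let $\Lambda$ be of type (a) or (b). Fix $A\ge1$ and a closed ball $Q'$ not containing $0$. There is $T>0$ such that for every $L$ one can find $\varepsilon>0$ and integers $q,N\ge1$ for which the following objects cannot exist together:*

- *a number $\gamma\in(0,\varepsilon]$;*
- *maps $\Psi_i$, $i\ge0$, with $\|\Psi_i-\varphi^T\|_{C^1}\le\varepsilon$, whose derivatives are $L$-Lipschitz in case (b);*
- *points $y_i^j$ $(i\ge0,\ 0\le j\le N)$ within $\varepsilon$ of $\Lambda$, and points $z_i\in\Lambda$ within $\varepsilon$ of $y_i^0$, such that*
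$$|y^j_{i+1}-\Psi_i(y_i^j)|\le L\gamma,\qquad y_0^j-y_0^{j-1}\in q\gamma\,Q',\qquad Q'\subset C_A(z_0).$$

**Proof.** *Choice of constants.* In case (b) put $a=1/2$. In case (a), compactness gives $a\in(0,1/2]$ such that

$$y-z\notin C_a(z)\quad\text{whenever } y,z\in\Lambda,\ 0<|y-z|\le a. \tag{6}$$

By (3), we can choose $T$ so that $D\varphi^T(z)$ maps $C_A(z)$ into $C_{a/2}(\varphi^Tz)$ and stretches its vectors by a factor of at least 4.

In case (b) we also require that the induced map on unit vectors be $\frac14$-Lipschitz on each half of $C_A(z)$. This holds for large $T$. Indeed, the directions in one half are parametrized, in a uniformly bi-Lipschitz way, by $f+e$ with a fixed unit $f\in F(z)$ and $e\in E(z)$, $|e|\le A$. In these coordinates the map is $e\mapsto D\varphi^Te/|D\varphi^Tf|$, whose norm tends to zero by (3).

By continuity there are $\sigma>0$ and $L_1$ with the following property. If $z,z'\in\Lambda$, $|z'-\varphi^Tz|\le\sigma$, $w\in C_A(z)$ and $|w'-D\varphi^T(z)w|\le\sigma|w|$, then

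$$w'\in C_a(z'),\qquad 2|w|\le|w'|\le L_1|w|. \tag{7}$$

In case (b) we take $\sigma$ so small that vectors $w$ from one half give vectors $w'$ in one half, and that every matrix within $\sigma$ of $D\varphi^T(z)$ induces a $\frac12$-Lipschitz map on the unit vectors of each half of $C_A(z)$.

Choose $r>0$ with $L_1r\le a$, so small that $\|D\varphi^T(y)-D\varphi^T(z)\|\le\sigma/4$ for $|y-z|\le2r$, and that $C_a(z)\subset C_1(z')$ for $z,z'\in\Lambda$ with $|z-z'|\le L_1r$. Finally choose $q$ with $2L\le\frac\sigma2\,q\min_{w\in Q'}|w|$.

*Separation.* Suppose that the objects exist for every $N$ and arbitrarily small $\varepsilon$. Put
$$w_i^j=y_i^j-y_i^{j-1},\qquad s_i=\sum_{j=1}^N|w_i^j|.$$
For given $N$ and small $\varepsilon$ we have $s_0\le r$ and $|z_{i+1}-\varphi^Tz_i|\le\sigma$.

While $s_i\le r$, all the points $y^j_i$ lie within $2r$ of $z_i$. There $D\Psi_i$ is within $\sigma/2$ of $D\varphi^T(z_i)$. Also $2L\gamma\le\frac\sigma2|w_0^j|$. By induction, (7) therefore applies to $w=w_i^j$, $w'=w_{i+1}^j$. So there is a first index $I\ge1$ with $s_I>r$, and

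$$r<s_I\le L_1r,\qquad w_I^j\in C_a(z_I),\qquad\sum_{i<I}s_i\le2r. \tag{8}$$

In case (a), take $N=1$ and let $\varepsilon\to0$. Any limit of the pairs $(y_I^1,y_I^0)$ contradicts (6).

*Distortion in case (b).* The vectors $w_0^j$ lie in one half of the cone, because $Q'$ is connected and does not contain $0$. The same then holds for the $w_i^j$ at each $i\le I$. For $i<I$,
$$|w_{i+1}^j-D\Psi_i(y_i^0)w_i^j|\le(Ls_i+\sigma2^{-i})\,|w_i^j|.$$
Let $\theta_i$ be the diameter of the set of unit vectors $w_i^j/|w_i^j|$, $1\le j\le N$. With constants $C$ independent of $N$ and $\varepsilon$, we obtain
$$\theta_{i+1}\le\tfrac12\theta_i+C(s_i+2^{-i}).$$
By (8), $\sum_{i<I}\theta_i\le C$. For different $j$, the numbers $\log(|w^j_{i+1}|/|w_i^j|)$ differ by at most $C(\theta_i+s_i+2^{-i})$. The initial lengths $|w_0^j|$ are comparable, so the final ones are too. Hence $|w_I^j|\le C/N$.

The polygon with vertices $y_I^0,\dots,y_I^N$ thus has length in $(r,L_1r]$ and lies within $\varepsilon+C/N$ of $\Lambda$. All its sides point into one half of $C_a(z_I)$. Let $N\to\infty$ and $\varepsilon\to0$. A subsequence of the polygons converges to a nonconstant Lipschitz curve in $\Lambda$. By the choice of $r$, its tangent vectors lie in the cones $C_1$ at their base points, and their $F$-components have a constant orientation.

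Apply $\varphi^t$ to this curve. By (3) its length tends to infinity, and its unit tangents become uniformly close to a continuous unit section of $F$ along it. In arclength these sections are equicontinuous, since $F$ is uniformly continuous. A limit of pieces of length one is therefore a $C^1$ curve in $\Lambda$ tangent to $F$. This contradicts (b). ∎

**Proof of Theorem 1.** By B2, $X_n$ is a function of $(\xi_k)_{k<n}$. Let $\mathcal A$ be the set of data sequences for which $\operatorname{dist}(X_n,\Lambda)\to0$. We first show that every $x\in\Lambda$ with $V(x)\not\subset E(x)$ has an open neighborhood $O'$ such that

$$P\{\xi\in\mathcal A,\ X_n\in O'\}\to0. \tag{9}$$

Choose a local change and a vector $v\notin E(x)$ in the support of the law of $\Delta(x)$. Let $Q$ and $Q'$ be the closed balls about $v$ of radii $\rho$ and $2\rho$. Take $\rho$ small, then $A$ large, and then a small open ball $O$ about $x$ on which the truncation has no effect. We can arrange that $0\notin Q'$, that $Q'\subset C_A(z)$ for $z\in\Lambda\cap O$, and, by continuity of $\Delta$, that Lemma 2 applies. Let $O'$ be the ball about $x$ of half the radius.

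Take $T$ from Lemma 3, and $L_0$ from Lemma 1 for the length $T+1$. Put $L=L_0(c(T+1)+1)$, and take $\varepsilon,q,N$ from Lemma 3. We may decrease $\varepsilon$ so that $2\varepsilon$ is less than the radius of $O'$ and the truncation has no effect within $\varepsilon$ of $\Lambda$.

Suppose that the probability in (9) exceeds some $p>0$ for infinitely many $n$. For $0\le j\le N$ write $\zeta^j=\xi^{n,jq}$, and let $X^j$ be the process (1) driven by $\zeta^j$. Then $X_n^j=X_n$. We claim that, for a suitable integer $b$ and all large $n$, each of the following four statements fails with probability less than $p/4$.

1. *If $\xi\in\mathcal A$, then all $X_k^j$ with $k\ge n$ are within $\varepsilon$ of $\Lambda$.* To see this, fix a large $n_*$ and apply Lemma 2(iv) to the set of data for which the process stays within $\varepsilon$ of $\Lambda$ from time $n_*$ on.

2. *For all $j$,*
$$\sum_{k\ge n+b}\sup_y|H(y,\zeta_k^j)-H(y,\xi_k)|\le\min(1,\rho/4).$$
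This holds for large $b$, uniformly in $n$, by Lemma 2(ii) and (iii). We now fix $b$.

3. *If $X_n\in O'$, then for all $j$ we have $|X^j_{n+b}-X_n|\le\varepsilon$ and*
$$\Big|X_{n+b}^j-X_n-\gamma_n\sum_{k=n}^{n+b-1}H(X_n,\zeta_k^j)\Big|\le\gamma_n\rho/4 .$$
This follows from B2, since the joint law of the finitely many norms $M_B(\zeta_k^j)$ involved does not depend on $n$.

4. *Put $n_0=n+b$ and $n_{i+1}=\min\{l:\tau_l\ge\tau_{n_i}+T\}$. Then all the maps $\Psi_i=\Psi_{n_i,n_{i+1}}$, built from $\xi$, are as required in Lemma 3, and (5) holds on all these intervals.* This is Lemma 1.

Hence for some large $n$ there is an outcome with $\xi\in\mathcal A$ and $X_n\in O'$ for which all four statements hold. Put $\gamma=\gamma_n$ and $y_i^j=X^j_{n_i}$, and let $z_i$ be a point of $\Lambda$ nearest to $y^0_i$. Then $z_0\in O$, so $Q'\subset C_A(z_0)$.

The total effect at $X_n$ of the $q$ changes leading from $\zeta^{j-1}$ to $\zeta^j$ lies in $qQ$, by convexity. By statements 2 and 3, the vector $(y_0^j-y_0^{j-1})/\gamma$ is within $\rho$ of $qQ$, so it lies in $qQ'$.

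After time $n+b$, the process $X^j$ follows the maps $\Psi_{k,k+1}$ with errors
$$|r_k|\le c\gamma_k^2+\gamma_k\sup_y|H(y,\zeta^j_k)-H(y,\xi_k)|.$$
So (5) and statement 2 give $|y_{i+1}^j-\Psi_i(y_i^j)|\le L\gamma$. We have produced the objects that Lemma 3 forbids, which proves (9).

Now every $z\in\Lambda$ has a compact neighborhood that some $\varphi^t$, $t\ge0$, maps into an open set satisfying (9). Finitely many of these cover a neighborhood of $\Lambda$. Let $(t_\alpha,O'_\alpha)$ be the corresponding pairs, and put $n(t)=\min\{l:\tau_l\ge\tau_n+t\}$. By Lemma 1 and (5), $X_{n(t)}-\varphi^t(X_n)\to0$ almost surely on $\mathcal A$. So, almost surely on $\mathcal A$, for every large $n$ there is an $\alpha$ with $X_{n(t_\alpha)}\in O'_\alpha$. By Fatou's lemma and (9),
$$\mu(\mathcal A)\le\liminf_n\sum_\alpha P\{\xi\in\mathcal A,\ X_{n(t_\alpha)}\in O_\alpha'\}=0.\qquad ∎$$

For a root $\eta$, let $E^{cs}(\eta)$ be the spectral subspace of $Dg(\eta)$ for the eigenvalues with nonpositive real part. The next statement allows uncountably many roots.

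**Corollary.** *Under B1–B3, with probability 1 the sequence $X_n$ does not converge to any root $\eta$ with $V(\eta)\not\subset E^{cs}(\eta)$.*

**Proof.** For integers $j,d\ge1$, let $\Lambda_{j,d}$ be the set of roots with $|\eta|\le j$ at which $d$ eigenvalues have real part at least $1/j$ and the others have nonpositive real part. This set is compact and satisfies (3) with $E=E^{cs}$. It is of type (a), because limits of its secant directions lie in $\ker Dg\subset E^{cs}$.

The subset of $\Lambda_{j,d}$ on which $V\not\subset E^{cs}$ is relatively open, by continuity of $\Delta$ and $E^{cs}$. It is therefore a countable union of compact sets of roots. Theorem 1 applies to each of them. ∎

## 3 Free directions and an exact criterion

The data are *absolutely regular* if $\beta(l)\to0$, where $\beta(l)$ is the total variation distance between the joint law of $(\xi_k)_{k<0}$ and $(\xi_k)_{k\ge l}$ and the product of their laws. Every stationary aperiodic Harris chain has this property [6].

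A stationary ergodic sequence $f_n$ is a *coboundary* if $f_n=h_{n+1}-h_n$, where $h_n$ is a finite measurable function of the shifted sequence $(f_{n+k})_{k\in\mathbf Z}$. By a theorem of Schmidt [18], this holds if and only if the partial sums of $f_n$ are tight.

**Theorem 2.** *Assume B1. Fix $x,u\in\mathbf R^m$, and put $f_n=\langle u,H(x,\xi_n)-g(x)\rangle$ and $S_n=f_0+\dots+f_{n-1}$. Then $u$ is not orthogonal to $V(x)$ in each of the following cases.*

*(i) The data are absolutely regular, at any rate, and $f_n$ is not a coboundary.*

*(ii) Almost surely the law of $\xi_0$ is absolutely continuous with respect to its conditional law given $(\xi_k)_{k\neq0}$, and $P\{f_0\ne0\}>0$.*

*(iii) $\xi_n=(e_n,e_{n-1},\dots)$ with independent identically distributed $e_n$, $\mathbf Ef_0^2<\infty$ and $\limsup \mathbf ES_n^2/n>0$. Moreover, replacing $e_0$ by an independent copy gives a sequence $\xi'$ such that, for every $B$,*
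$$\sum_k\Big(\mathbf E\sup_{y\in B}|H(y,\xi_k')-H(y,\xi_k)|^2\Big)^{1/2}<\infty .$$

**Proof.** Suppose that $u$ is orthogonal to $V(x)$.

(i) Fix $l$. Obtain $\xi'$ by redrawing the block $[-l,n+l)$ given the rest, and use primes for quantities computed from $\xi'$. This is a translate of a local change, so
$$S_n-S_n'=-\sum_{k\in[-l,0)\cup[n,n+l)}(f_k-f_k').$$
The right side is tight in $n$, being a sum of $4l$ terms distributed as $\pm f_0$.

Three applications of the definition of $\beta$ show that the joint law of the middle block $[0,n)$ and the exterior of $[-l,n+l)$ is within $3\beta(l)$ of the product law. The middle blocks of $\xi$ and $\xi'$ are conditionally independent given the exterior. Hence their joint law is within $6\beta(l)$ of that of two independent copies. Since $l$ is arbitrary, the differences $S_n(\xi)-S_n(\tilde\xi)$ for independent copies $\xi,\tilde\xi$ are tight.

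Let $\vartheta$ be the shift. It is mixing, so its Cartesian powers are ergodic. Schmidt's theorem gives a measurable $U$ with
$$f_0(\xi)-f_0(\tilde\xi)=U(\vartheta\xi,\vartheta\tilde\xi)-U(\xi,\tilde\xi).$$
For three independent copies, the function $U(\xi,\tilde\xi)+U(\tilde\xi,\hat\xi)-U(\xi,\hat\xi)$ is invariant, hence constant. Fixing a typical $\hat\xi$ gives $U(\xi,\tilde\xi)=h(\xi)-h(\tilde\xi)+\text{const}$. It follows that $f_0-(h\circ\vartheta-h)$ is constant. The constant is zero because $S_n/n\to0$. Thus $S_n$ is tight and $f_n$ is a coboundary, contrary to the hypothesis.

(ii) Redraw $\xi_0$. Two conditionally independent copies of $f_0$ coincide, so $f_0$ is constant under the conditional law. It is then constant under the law of $\xi_0$. Being centered, it vanishes, which is a contradiction.

(iii) Replacing $e_0$ is a local change, so $\sum_{k\ge0}(f_k-f'_k)=0$. Under the stated summability, the standard martingale approximation [19] gives
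$$\lim_n\mathbf ES_n^2/n=\mathbf E\Big(\sum_{k\ge0}\mathbf E[f_k-f_k'\mid\xi_0]\Big)^2.$$
The right side is zero, which is again a contradiction. ∎

To verify $V(x)\not\subset E(x)$, it suffices to apply Theorem 2 to one vector $u$ orthogonal to $E(x)$.

Case (ii) includes every scalar Gaussian sequence whose spectral density has an integrable reciprocal. By Kolmogorov's interpolation formula [17], the conditional law is then a nondegenerate Gaussian one. In particular it includes fractional Gaussian data with any Hurst index in $(0,1)$, and the observations may depend on these data nonlinearly.

Case (i) also holds for (4) when the inputs $e_n$ are absolutely regular. One redraws a block of the $e_n$. By exponential forgetting this is a local change, $S_n$ is within a constant of a function of $e_0,\dots,e_{n-1}$, and the terms with $k\ge n+l$ contribute a bounded amount to the effect. The rest of the proof is unchanged.

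We now show that every coboundary is a true exception.

**Theorem 3.** *Let $f_n$ be a stationary absolutely regular sequence in $\mathbf R^m$ with $\mathbf E|f_0|<\infty$ and $\mathbf Ef_0=0$. Let $J$ be a real matrix with no eigenvalues on the imaginary axis, and let $\Pi\ne0$ be its spectral projection onto the unstable subspace. Put $\gamma_n=1/(n+1)$. The following are equivalent:*

*(i) $\Pi f_n$ is not a coboundary;*

*(ii) $P\{X_n\to0\}=0$ for every procedure (1) that satisfies B1 and B2, has absolutely regular data, and has $H(0,\xi_n)=f_n$ and $Dg(0)=J$.*

**Proof.** Condition B3 is automatic for these steps. If (i) holds, then $\langle u,f_n\rangle$ is not a coboundary for some $u$ orthogonal to $\ker\Pi$. Theorems 2(i) and 1 give (ii).

Conversely, let $\Pi f_n=h_{n+1}-h_n$, with $h_n$ in the range of $\Pi$. By the ergodic theorem, the empirical law of the points $h_0+\Pi(f_0+\dots+f_{k-1})$, $k\ge1$, converges to the law of $h_0$. No probability law is invariant under a nonzero translation, so $h_0$ is determined by $(f_k)_{k\ge0}$. In the same way it is determined by $(f_k)_{k<0}$. Hence the data $\xi_n=(f_n,h_n)$ are absolutely regular.

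Choose $r\ge0$ with $p=P\{|h_0|\le r\}>0$, and let $\chi_n=p^{-1}\mathbf 1\{|h_n|\le r\}$. Put $W_n=0$, $X_1=h_1=h_0+\Pi f_0$, and
$$H(x,\xi_n)=f_n+J(I-\Pi)x-\Pi x+\chi_n(J+I)\Pi x,\qquad R_n=-\chi_n(J+I)h_n/n .$$
Then $g(x)=Jx$, and B1 and B2 hold. If $\Pi X_n=h_n/n$, then
$$\Pi X_{n+1}=\frac{h_n}n+\frac1{n+1}\Big(h_{n+1}-h_n-\frac{h_n}n\Big)=\frac{h_{n+1}}{n+1}.$$
So $\Pi X_n=h_n/n$ for all $n$, and this tends to zero by the ergodic theorem for $f_n$.

For the stable part put $\bar f_n=n^{-1}\sum_{k=1}^{n-1}(I-\Pi)f_k$ and $Z_n=(I-\Pi)X_n-\bar f_n$. Then
$$Z_{n+1}=(I+\gamma_nJ)Z_n+\gamma_n(J+I)\bar f_n .$$
Since $\bar f_n\to0$ and $J$ is stable on $\ker\Pi$, we get $Z_n\to0$. Thus $X_n\to0$ with probability 1, and (ii) fails. ∎

If $h_0$ has an atom, we can move it to the origin and take $r=0$. The construction then needs no remainder.

For general stationary noise, one might hope that a positive asymptotic variance would suffice for unattainability. It does not, even for bounded additive noise.

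**Example.** Let $c_k=1/(k(k+1))$ and $C(z)=\sum_{k\ge1}c_kz^{k-1}$. We have $C(1)=1$ and
$$(1-z)C(z)=c_1-\sum_{k\ge1}(c_k-c_{k+1})z^k,$$
where the coefficients $c_k-c_{k+1}$ are positive with sum $c_1$. So $C$ has no zeros in the closed unit disc. By Wiener's lemma, $1/C(z)=\sum_{i\ge0}d_iz^i$ with $\sum|d_i|<\infty$.

Let $e_n$ be independent symmetric signs, and put $f_n=\sum_{i\ge0}d_ie_{n+i}$. This sequence is bounded, stationary and ergodic. It has summable covariances and obeys the central limit theorem with variance $(\sum d_i)^2=1$. Consider
$$X_{n+1}=X_n+\frac1n(X_n+f_n),\qquad X_1=1 .$$
Then $X_n/n=1+\sum_{k<n}c_kf_k$, while $\sum_{k\ge1}c_kf_k=e_1$. On the event $e_1=-1$ we get $X_n=-n\sum_{k\ge n}c_kf_k$. This tends to zero by the ergodic theorem and summation by parts. The unstable root of $g(x)=x$ is therefore attained with probability $1/2$.

## 4 Strong convergence of non-Markov procedures

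We return to the problem of [11]. A *phase polygon* is a cyclic sequence of one or more roots joined by nonconstant trajectories of (2).

**Theorem 4.** *Assume B1–B3. Let $K$ be compact, and let $\Omega_K$ be the event that $X_n\in K$ for all large $n$.*

*(i) Suppose that every forward trajectory of (2) staying in $K$ converges, and that $K$ contains no phase polygon. Suppose that $K$ contains finitely many roots, each an isolated invariant set (as every hyperbolic root is). Suppose finally that each of these roots $\eta$ is linearly stable or satisfies $V(\eta)\not\subset E^{cs}(\eta)$. Then, almost surely on $\Omega_K$, $X_n$ converges to a linearly stable root.*

*(ii) Assume B4 and $V(x)=\mathbf R^m$ on $K$. Suppose that the chain recurrent set of the flow on the largest invariant subset of $K$ is a finite disjoint union of hyperbolic roots, hyperbolic cycles, and hyperbolic basic sets with one-dimensional unstable bundle. Then, almost surely on $\Omega_K$, $X_n$ approaches one of these sets, and that set is an attractor.*

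**Proof.** Apply Lemma 1 and (5) with the truncation made around $K$. They show that the interpolated process is an asymptotic pseudotrajectory of (2), almost surely on $\Omega_K$. Its limit set $\mathcal L$ is therefore compact, connected, invariant and internally chain transitive [1, Section 5].

(i) By [9, Section 3], such a set is a single root whenever all its trajectories converge, its roots are isolated invariant sets, and they form no cyclic chain. The Corollary excludes the roots that are not linearly stable.

(ii) Being connected and chain recurrent, $\mathcal L$ lies in one of the listed sets. A hyperbolic root or cycle that is not an attractor is of type (a). A basic set that contains a local strong unstable manifold is an attractor [5, Section 5]. An arc tangent to a one-dimensional unstable bundle contains such a manifold. So the basic sets that are not attractors are of type (b). Theorem 1 excludes all these sets. ∎

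For absolutely regular data and $\gamma_n=a/n$, the only condition on the noise in part (i), beyond B1, is that its unstable component at each unstable root is not a coboundary.

The absence of phase polygons is not among the formal hypotheses of [11], although Dulac's criterion provides it in the planar applications considered there. We assume it because unattainability prevents the whole sequence from converging to an unstable root, but does not by itself exclude limit points on the stable manifold of that root.

## 5 Conclusions

For smooth procedures with stationary data, escape from unstable sets does not depend on Gaussian fluctuations or on a martingale approximation. It is enough that one local change of the data can move the accumulated noise in an unstable direction. For absolutely regular data this fails only for coboundaries, and Theorem 3 shows that the exception cannot be removed.

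Three questions remain open here. The first is whether absolute regularity can be weakened to strong mixing in Theorem 3. The second concerns chaotic saddles with several unstable directions, for which the distortion estimate of Lemma 3 is not available. The third concerns urn schemes driven by dependent data, whose observations are discontinuous in the state.

## References

[1] Benaïm, M. (1999). Dynamics of Stochastic Approximation Algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., **1709**, pp. 1–68.

[2] Benaïm, M., and M. Faure (2012). Stochastic Approximation, Cooperative Dynamics and Supermodular Games. Ann. Appl. Probab., **22**, pp. 2133–2164.

[3] Benaïm, M., and M. W. Hirsch (1995). Dynamics of Morse–Smale Urn Processes. Ergodic Theory Dynam. Systems, **15**, pp. 1005–1030.

[4] Benveniste, A., M. Métivier, and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer-Verlag.

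[5] Bowen, R., and D. Ruelle (1975). The Ergodic Theory of Axiom A Flows. Invent. Math., **29**, pp. 181–202.

[6] Bradley, R. C. (2005). Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. Probab. Surveys, **2**, pp. 107–144.

[7] Brandière, O., and M. Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. H. Poincaré Probab. Statist., **32**, pp. 395–427.

[8] Ghosh, S., and Y. Peres (2017). Rigidity and Tolerance in Point Processes: Gaussian Zeros and Ginibre Eigenvalues. Duke Math. J., **166**, pp. 1789–1858.

[9] Hirsch, M. W., H. L. Smith, and X.-Q. Zhao (2001). Chain Transitivity, Attractivity, and Strong Repellors for Semidynamical Systems. J. Dynam. Differential Equations, **13**, pp. 107–131.

[10] Jin, C., R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan (2017). How to Escape Saddle Points Efficiently. Proc. Mach. Learn. Res., **70**, pp. 1724–1732.

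[11] Kaniovski, Y. M. (1995). *Strong Convergence of Stochastic Approximation Without Lyapunov Functions.* Working paper WP-95-19, International Institute for Applied Systems Analysis.

[12] Ljung, L., and T. Söderström (1983). *Theory and Practice of Recursive Identification.* MIT Press.

[13] Newman, C. M., and L. S. Schulman (1981). Infinite Clusters in Percolation Models. J. Statist. Phys., **26**, pp. 613–628.

[14] Pemantle, R. (1990). Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations. Ann. Probab., **18**, pp. 698–712.

[15] Qiu, J., B. Ma, A. Milzarek, and J. Zhang (2026). Stochastic Saddle Avoidance Beyond Unit Excitation and Smoothness: A Pathwise Lyapunov–Perron Framework. arXiv:2608.03001.

[16] Raimond, O., and P. Tarrès (2023). Non-convergence to Unstable Equilibriums for Continuous-Time and Discrete-Time Stochastic Processes. arXiv:2311.02978.

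[17] Rozanov, Yu. A. (1967). *Stationary Random Processes.* Holden-Day.

[18] Schmidt, K. (1977). *Cocycles on Ergodic Transformation Groups.* Macmillan Company of India.

[19] Wu, W. B. (2005). Nonlinear System Theory: Another Look at Dependence. Proc. Natl. Acad. Sci. USA, **102**, pp. 14150–14154.
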